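# The Price of Never Forgetting: Orthogonal Gradient Descent Generalises Logarithmically, Unless It Follows a Curriculum

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Neural Tangent Kernel (NTK) regime, Orthogonal Gradient Descent (OGD) never forgets a stored sample, and its known generalisation bound is smaller than that of SGD. How fast it actually learns from noisy labels has remained open. We answer this for the NTK of a ReLU network of any depth on the $d$-dimensional sphere. On $T$ identically distributed single-sample tasks, the best ridge schedule gives excess risk $(\log T)^{-1+O(1/d)}$, whereas SGD reaches $T^{-1/2}$. The obstruction persists for larger tasks, shifting distributions and partial memory: exponentially many tasks can be no more useful than one. Finally, we prove that reordering the same samples restores a polynomial rate. The benefit of a curriculum for OGD is therefore exponential.

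## 1 Introduction

A Continual Learning agent has two duties. It should keep what it has learnt, and it should improve as evidence accumulates. OGD (Farajtabar et al., 2020) meets the first by projecting each update away from the Jacobians of earlier samples.

Bennani, Doan and Sugiyama (2020) showed that in the NTK regime OGD is a recursive kernel ridge regression which preserves its stored predictions exactly. They derived a generalisation bound that favours OGD over SGD, and suggested that its dependence on the task order might explain the value of curricula. An upper bound cannot establish either conclusion, and theirs does not say whether the excess risk of OGD tends to zero.

We study the same recursion and bound its risk from both sides. Our contributions are the following.

1. We prove that on overlapping noisy tasks, OGD cannot improve on its first task by more than a constant factor below an explicit threshold, whatever the ridge schedule. With a fixed positive ridge it is inconsistent (Sec. 4, Thm. 1, Cor. 1).
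2. We determine the optimal rate of OGD. It is $1/\log T$, up to $O(1/d)$ in the exponent (Sec. 5, Thm. 2).
3. We prove that a curriculum chosen from the inputs alone gives a polynomial rate (Sec. 6, Thm. 3).
4. We solve a one-dimensional model up to constants. Random order gives $1/\log T$, and no choice of loss does better. Sorting the inputs gives the minimax rate $T^{-2/3}$ (Sec. 6, Thm. 4).

## 2 Related works

The closest work is Bennani et al. (2020), whose recursion we take as our definition. Doan et al. (2021) express forgetting through the overlap of task kernels. Min et al. (2022) and Peng et al. (2023) relate OGD to fitting all the data jointly. Rates for sequential training without projection are known for jointly realisable tasks (Evron et al., 2022; Schliserman and Koren, 2026). Heckel (2022) and Zhao et al. (2024) study learners with quadratic penalties in place of hard constraints. To our knowledge, no earlier work gives the rate of ridge-regularised OGD under label noise.

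With zero ridge and full memory, OGD is minimum-norm interpolation. This generalises poorly in fixed dimension (Rakhlin and Zhai, 2019; Li et al., 2023), as do other estimators of comparable norm that fit a constant fraction of the noise (Haas et al., 2023). For a single task, a ridge is the cure. Our lower bounds hold for every ridge schedule, including those that fit almost none of the noise.

Curricula were advocated by Bengio et al. (2009). Abbe et al. (2023) prove a benefit for parities, by presenting sparse examples first. In our setting all the examples are equally hard and no features are learnt.

Several of our tools are standard. The increments of OGD form the Newton basis of Müller and Schaback (2009). We use separation bounds as in Schaback (1995), sampling inequalities as in Caponnetto and De Vito (2007) and Krieg and Ullrich (2021), and a decrement argument in the style of randomly pivoted Cholesky (Chen et al., 2022).

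## 3 Preliminaries

**Notation.** Let $\mu$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\int$ refer to $L^2(\mu)$. We write $|\cdot|$ for the Euclidean norm, and also use $\|\cdot\|$ for operator norms. Set
$$\beta=1/d,\qquad \alpha=1+\beta .$$
Positive constants $c,C$ may change from line to line. They depend only on $d$, the kernel, and the parameters $B,\theta,\sigma,\bar\sigma$ below.

### 3.1 Continual Learning

There are $T$ tasks of $n$ samples each, and all samples are independent. We put $N=nT$ and $L=\log(eN)$. The inputs $X_\tau$ of task $\tau$ are drawn from a distribution $\mathcal D_\tau$ whose density with respect to $\mu$ lies in $[1/B,B]$. The labels are $y=f^\star(x)+\varepsilon$. Given $x$, the noise has mean zero and variance in $[\sigma^2,\bar\sigma^2]$, where $0<\sigma\le1$.

For the model $f_\tau$ obtained after task $\tau$, define
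$$e_\tau=f_\tau-f^\star,\qquad R_\tau=\mathbb E\big[\|e_\tau\|^2\mid\text{inputs}\big],\qquad \mathcal R_\tau=\mathbb E\min(R_\tau,1).$$
The excess square loss on every task is within a factor $B$ of $\|e_\tau\|^2$. The truncation prevents rare inputs from deciding the risk.

### 3.2 Neural Tangent Kernel

**Assumption 1.** The kernel is $k(x,x')=F(\angle(x,x'))$ with $F\in C^2[0,\pi]$. Its reproducing kernel Hilbert space $\mathcal H$ contains the same functions as that of $e^{-|x-x'|}$.

This holds for the NTK of a fully connected ReLU network of any depth, with trained biases initialised at zero. The equality of spaces is Theorem 1 of Chen and Xu (2021). The smoothness follows from the NTK recursion, since the layer-to-layer angle map $t\mapsto\arccos\frac{\sin t+(\pi-t)\cos t}{\pi}$ is smooth on $[0,\pi]$.

Under Assumption 1, $\mathcal H$ is the Sobolev space of order $(d+1)/2$, and the eigenvalues of $k$ satisfy $\mu_j\asymp j^{-\alpha}$ (Geifman et al., 2020). Also, $Ck(x,x')-e^{-|x-x'|}$ is positive semidefinite (Aronszajn, 1950), which forces $F'(0)<0$. We write $k_x=k(\cdot,x)$ and $k_0=F(0)$.

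### 3.3 OGD for Continual Learning

OGD stores the Jacobians of the first $\lceil\theta n\rceil$ inputs of each task, where $\theta\in(0,1]$. Let $\mathcal H_\tau\subset\mathcal H$ consist of the functions vanishing at the inputs stored before task $\tau$. Its reproducing kernel $\kappa_\tau$ is the *effective kernel*. By Theorem 1 of Bennani et al. (2020), OGD follows
$$f_\tau=f_{\tau-1}+\kappa_\tau(\cdot,X_\tau)A_\tau\big(y_\tau-f_{\tau-1}(X_\tau)\big),\qquad A_\tau=(\kappa_\tau(X_\tau,X_\tau)+\lambda_\tau I)^{-1}.\tag{1}$$
We take $f_0=0$. SGD is the same recursion with $k$ in place of $\kappa_\tau$.

A *schedule* is any deterministic sequence $\lambda_\tau\in[0,\infty]$, where $\infty$ means no update. It may be tuned using $n$, $T$, the noise level and the target.

## 4 Generalisation - OGD stalls after the first task

### 4.1 The lower bound

**Theorem 1 (The price of never forgetting).** *Let $d\ge3$. For all $n,T$, every $f^\star\in L^2(\mu)$ and every schedule, OGD satisfies*
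$$\mathcal R_T\ \ge\ c\,\min\big\{\mathcal R_1,\ n^{-1/d}L^{-7}\big\}-N^{-2}.$$

The minimum has two terms.

- The first is the risk after a single task.
- The second is a threshold which depends on $T$ only through $\log T$. For large $n$, a well-tuned first task is already below it.

**Corollary 1.** *Let $d\ge3$.*

*(a) With fixed $n$ and a fixed ridge $\lambda\in(0,\infty)$, OGD has $\liminf_T\mathcal R_T>0$ for every target.*

*(b) Take uniform inputs, Gaussian noise and $n\ge C$. For every schedule and every $T\le\exp(n^{1/50})$,*
$$\sup_{\|f^\star\|_{\mathcal H}\le1}\mathcal R_T\ge c\,n^{-(d+1)/(2d+1)}.$$
*This is the minimax rate for a single task.*

SGD behaves very differently. The next bound is of a standard kind (see Ying and Pontil, 2008), and we include it for comparison.

**Proposition 1.** *If $\|f^\star\|_{\mathcal H}\le1$, SGD with $\lambda=n\sqrt T$ satisfies $\frac1T\sum_{\tau=0}^{T-1}\mathbb ER_\tau\le CT^{-1/2}$.*

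On these streams the true risks are therefore ranked in the opposite order to the upper bounds of Bennani et al. (2020).

**Remark 1.** The proof of Theorem 1 only needs $A_\tau=\varphi_\tau(\kappa_\tau(X_\tau,X_\tau))$ with $\frac12\le(t+\lambda_\tau)\varphi_\tau(t)\le2$. It thus covers gradient flow stopped at time $1/\lambda_\tau$.

### 4.2 The impact of the memory on the spectrum

Let $K_\tau$ be the integral operator of $\kappa_\tau$ on $L^2(\mu)$.

**Lemma 1 (OGD flattens the spectrum).** *With probability at least $1-N^{-3}$, for all $2\le\tau\le T$ and with $M=n\tau$,*
$$\|K_\tau\|\le C(L/M)^\alpha,\qquad \operatorname{tr}K_\tau^2\ge cM^{1-2\alpha}.$$

Up to logarithms, the effective kernel has $M$ leading eigenvalues of equal size. It no longer prefers smooth functions, and that preference is what lets SGD average out noise. We measure the size of an update by its *gain*
$$g_\tau=\frac{M^{-\beta}}{\lambda_\tau+M^{-\beta}}\in[0,1].$$
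Informally, task $\tau$ removes a fraction $g_\tau/\tau$ of the risk and adds $\sigma^2g_\tau^2/\tau$. The best gain lowers a risk $R$ by about $R^2/(\sigma^2\tau)$, which suggests the rate $1/\log T$.

## 5 OGD: logarithmic generalisation, provably

In this section and the next, $n=1$ and the inputs $x_1,\dots,x_T$ are uniform.

**Theorem 2 (The optimal rate of OGD).** *Let $f^\star\in\mathcal H$ be nonzero. For $T$ large, with constants that may also depend on $f^\star$,*
$$c\,(\log T)^{-1-8/d}\ \le\ \inf_{\text{schedules}}\mathcal R_T\ \le\ C\,(\log T)^{-1+4/d}(\log\log T)^3 .$$
*The lower bound holds for $d\ge3$ and the upper bound for $d\ge5$.*

A tuned OGD is thus consistent, although it never corrects a stored prediction. It needs $\exp(\epsilon^{-1+O(1/d)})$ tasks to reach risk $\epsilon$, where SGD needs $O(\epsilon^{-2})$.

## 6 The impact of the curriculum on OGD

A *curriculum* is a permutation of the $T$ samples that depends only on their inputs.

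**Theorem 3 (Exponential benefit of a curriculum).** *For every $d$ there are a curriculum and a schedule with which OGD satisfies $\mathcal R_T\le CT^{-c}$ for all $\|f^\star\|_{\mathcal H}\le1$.*

By Theorem 2, for $d\ge3$ no schedule achieves this in random order. The curriculum walks along short arcs. Along each arc OGD computes a moving average of the labels, and the rest of the sphere sees essentially only the two denoised endpoints.

This construction fits only a small part of the sample, and its exponent is small. In one dimension we can be exact. Take the kernel $\min(x,x')$ on $[0,1]$, so that $\|f\|_{\mathcal H}^2=\int f'^2$ and $f(0)=0$. It is the NTK of a two-layer ReLU network in which only the uniformly distributed biases are trained.

**Theorem 4 (Sharp rates in one dimension).** *For this kernel and $T\ge2$, the following bounds hold for the supremum of $\mathcal R_T$ over $\|f^\star\|_{\mathcal H}\le1$.*

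*(a) In random order with Gaussian noise, it is at least $c/\log T$. This holds for every rule $f_\tau=f_{\tau-1}+c_\tau\kappa_\tau(\cdot,x_\tau)$ in which $c_\tau$ is a function of the inputs, $y_\tau$ and $f_{\tau-1}(x_\tau)$.*

*(b) In random order, OGD with an input-dependent ridge attains $C/\log T$.*

*(c) In increasing order of the inputs, OGD with the constant ridge $T^{-1/3}$ attains $CT^{-2/3}$.*

Part (a) covers OGD with any loss function. The rate in (c) is the classical minimax rate for this class (Tsybakov, 2009).

## 7 Conclusion

On overlapping noisy tasks, the projection that protects OGD from forgetting makes its sample complexity exponential. A curriculum removes the exponential cost and keeps the protection.

These results concern the NTK limit in fixed dimension. They do not cover tasks with disjoint supports, or a dimension that grows with the sample size. It remains open to close the $O(1/d)$ gap in Theorem 2, and to find the best rate a curriculum can achieve on the sphere.

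## A Proofs overview

- **Theorem 1 (App. B).** We bound the error a task can remove, and compare it with the noise the task must add.
- **Theorem 2 (App. C).** For the lower bound, we show that either the initial error or the most recent noise survives. For the upper bound, we show that small gains contract the error.
- **Theorems 3 and 4 (App. D).** We follow the stored predictions explicitly.

## B Missing proofs of Section 4 - Generalisation

### B.1 The effective kernel

**Lemma 2 (Separation).** *Let $\delta\le1$. If each point of $X$ is at distance at least $\delta$ from the other points of $X$ and from the stored inputs, then $\kappa_\tau(X,X)\succeq c\delta I$.*

*Proof.* Let $b$ be a smooth positive definite function on $\mathbb R^{d+1}$, supported in the open unit ball, with $b(0)=1$. The Fourier transform of $b(\cdot/\delta)$ is at most
$$C\delta^{d+1}(1+\delta|\xi|)^{-d-2}\le C\delta^{-1}(1+|\xi|)^{-d-2}.$$
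That of $e^{-|x|}$ is comparable to $(1+|\xi|)^{-d-2}$. Hence $k(x,x')-c\delta\, b((x-x')/\delta)$ is positive semidefinite.

Now $v^\top\kappa_\tau(X,X)v=\min_w\|\sum_iv_ik_{x_i}+\sum_{z\text{ stored}}w_zk_z\|_{\mathcal H}^2$. The Gram matrix of $b(\cdot/\delta)$ on these points is block diagonal, and its block on $X$ is the identity. So the minimum is at least $c\delta|v|^2$. ∎

**Lemma 3 (Sampling).** *For every $p$ there is $C_0$ with the following property. Let $\nu_1,\dots,\nu_m$, with $m\le N$, be independent random probability measures such that $\mu/B\le\mathbb E\nu_j\le B\mu$. Let $r\ge C_0(L/m)^\alpha$. With probability at least $1-e^{-pL}$, every $u\in\mathcal H$ satisfies*
$$\frac{\|u\|^2-r\|u\|_{\mathcal H}^2}{2B}\le\frac1m\sum_j\int u^2d\nu_j\le2B\big(\|u\|^2+r\|u\|_{\mathcal H}^2\big).$$

*Proof.* Let $\Sigma=\int k_x\otimes k_x\,d\mu$, so that $\langle u,\Sigma u\rangle_{\mathcal H}=\|u\|^2$. By rotation invariance, for every $x$,
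$$\langle k_x,(\Sigma+r)^{-1}k_x\rangle_{\mathcal H}=U:=\sum_j\frac{\mu_j}{\mu_j+r}\le Cr^{-1/\alpha}.\tag{2}$$
Put $Y_j=(\Sigma+r)^{-1/2}\big(\int k_x\otimes k_x\,d\nu_j\big)(\Sigma+r)^{-1/2}$ and $Z_j=Y_j-\mathbb EY_j$. Then $\|Z_j\|\le U$ and $\sum_j\mathbb EZ_j^2\preceq V:=mBU\,\Sigma(\Sigma+r)^{-1}$.

We apply the operator Bernstein inequality (Tropp, 2015, Thm. 7.7.1; see Minsker, 2017, for Hilbert spaces). For $t\ge\|V\|^{1/2}+U/3$, it gives
$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|>t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2}{2\|V\|+2Ut/3}\Big).$$
Here $\operatorname{tr}V/\|V\|\le U+k_0/\mu_1$ and $U\le CC_0^{-1/\alpha}m/L$. Take $t=m/(2B)$ and $C_0$ large. With the stated probability, $\frac1m\sum_j\int u^2d\nu_j$ is then within $(\|u\|^2+r\|u\|_{\mathcal H}^2)/(2B)$ of its mean for all $u$. ∎

**Good events.** At task $\tau\ge2$, write $M=n\tau$ and $r=r_\tau=C_1(L/M)^\alpha$. Between $\theta M/2$ and $M$ inputs have been stored. For a profile $w\ge0$, set
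$$W(x)=\sum_{z\text{ stored}}w(|x-z|),\qquad\omega=\int w(|x-z|)\,d\mu(x).$$
Apply Lemma 3 to the stored inputs, to the measures $w(|\cdot-z|)\mu/\omega$, and to all the inputs up to task $\tau$. This gives respectively:

- **(G1)** $\|u\|^2\le r\|u\|_{\mathcal H}^2$ for all $u\in\mathcal H_\tau$.
- **(G2)** $\int u^2W\le2BM\omega(\|u\|^2+r\|u\|_{\mathcal H}^2)$ for all $u\in\mathcal H$.
- **(G3)** $|u(X_\tau)|^2\le4BMr\|u\|_{\mathcal H}^2$ for all $u\in\mathcal H_\tau$. Equivalently, $\|\kappa_\tau(X_\tau,X_\tau)\|\le4BMr$.

We use (G2) for three deterministic profiles per task, specified below. All these statements hold together except with probability $c_*N^{-3}$, where $c_*$ can be made as small as needed by increasing $C_1$.

Let $G_\tau$ be the event that (G1) and (G2) hold at all tasks up to $\tau$. It depends only on the inputs before task $\tau$. When $n=1$, both statements also hold trivially at $\tau=1$.

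**Proof of Lemma 1.** Let $Q_\tau(x)=\|\kappa_\tau(\cdot,x)\|^2$. For $v\in L^2(\mu)$, the function $u=K_\tau v$ lies in $\mathcal H_\tau$. On $G_\tau$, (G1) and Cauchy–Schwarz give
$$\|u\|_{\mathcal H}^2=\langle v,u\rangle\le r\|v\|^2,\qquad\|u\|^2\le r\langle v,u\rangle.\tag{3}$$
Next, $K_\tau$ is the integral operator of $k$ minus a positive operator of rank at most $M$. By interlacing,
$$\int Q_\tau=\operatorname{tr}K_\tau^2\ge\sum_{j>M}\mu_j^2\ge cM^{-1-2\beta}.\tag{4}$$
These are the two claims. ∎

We also need a pointwise bound. By (2) and (G1), $u(x)^2\le2rU\|u\|_{\mathcal H}^2$ for $u\in\mathcal H_\tau$. Hence on $G_\tau$,
$$\kappa_\tau(x,x)\le\bar\kappa_\tau:=C(L/M)^\beta,\qquad Q_\tau(x)\le r\bar\kappa_\tau.\tag{5}$$

### B.2 Bounding the progress of one task

**Lemma 4.** *Let $d\ge3$. Fix earlier inputs in $G_\tau$ and a function $v\in L^2(\mu)$, and let $u=K_\tau v$. Averaging over $X=X_\tau$,*
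$$2\,\mathbb E\big[|v(X)|\,|A_\tau u(X)|\big]\le a_\tau\|v\|^2,\qquad a_\tau:=Cnr\min\{1/\lambda_\tau,(nM)^\beta\}.$$

*Proof.* We have $\mathbb E|v(X)|^2\le nB\|v\|^2$. By (3), $\mathbb E|u(X)|^2\le nBr^2\|v\|^2$. This proves the bound with $1/\lambda_\tau$.

For the other bound, let $\delta$ be the largest value allowed in Lemma 2, so that $\|A_\tau\|\le C/\delta$. Take $\delta_0=(nM)^{-\beta}$ and $w(t)=t^{-2}1\{t\le\delta_0\}$. Since $d\ge3$, we have $\omega\le C\delta_0^{d-2}$, and so $nM\omega\le C\delta_0^{-2}$. Moreover,
$$\delta^{-2}\le\delta_0^{-2}+\sum_iW(x_i)+\sum_{i\ne j}w(|x_i-x_j|).$$
Multiply by $\sum_lu(x_l)^2$ and take expectations, using $\int W\le M\omega$:
$$\mathbb E\big[\delta^{-2}|u(X)|^2\big]\le C\Big(n\delta_0^{-2}\|u\|^2+n\int u^2W+(n^2M+n^3)\,\omega\|u\|^2\Big).$$
By (G2), (3) and $n\le M$, this is at most $Cn\delta_0^{-2}r^2\|v\|^2$. Cauchy–Schwarz concludes. ∎

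Treating the cases $\lambda_\tau\ge M^{-\beta}$ and $\lambda_\tau<M^{-\beta}$ separately, we obtain
$$a_\tau\le CL^\alpha(g_\tau+n^\beta g_\tau^2)/\tau.\tag{6}$$

### B.3 Proof of Theorem 1

**One step.** By (1),
$$e_\tau=\big[e_{\tau-1}-\kappa_\tau(\cdot,X_\tau)A_\tau e_{\tau-1}(X_\tau)\big]+\kappa_\tau(\cdot,X_\tau)A_\tau\varepsilon_\tau.$$
Given the inputs, the two terms are uncorrelated. Expand the squared norm of the bracket, drop the nonnegative quadratic term, and average over the earlier noise. The bracket then contributes at least $(1-\Gamma_\tau)_+R_{\tau-1}$, where
$$\Gamma_\tau=\frac2{R_{\tau-1}}\,\mathbb E\Big[|e_{\tau-1}(X_\tau)|\;|A_\tau(K_\tau e_{\tau-1})(X_\tau)|\ \Big|\ \text{inputs}\Big]$$
and $0/0=0$. By Lemma 4, $\mathbb E[\Gamma_\tau\mid X_1,\dots,X_{\tau-1}]\le a_\tau$ on $G_\tau$.

Under (G3), $A_\tau\succeq cL^{-\alpha}g_\tau M^\beta I$. For a small constant $c_2$, the noise therefore contributes at least
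$$V_\tau=c_2L^{-2\alpha}g_\tau^2M^{2\beta}\,1_{G_\tau\cap\mathrm{(G3)}}\sum_iQ_\tau(x_{\tau,i}).$$
By (4), the bound $Q_\tau\le k_0^2$ and the choice of $c_*$,
$$\mathbb EV_\tau\ge b_\tau:=cL^{-2\alpha}g_\tau^2/\tau.$$
By (5), $V_\tau\le Cc_2/(L\tau)$. We choose $c_2$ so that $\sum_{\tau=2}^TV_\tau\le1$.

**Wrap-up.** Define $S_1=\min(R_1,1)$ and $S_\tau=(1-\Gamma_\tau)_+S_{\tau-1}+V_\tau$. Then $S_\tau\le\min(R_\tau,2)$, and $s_\tau=\mathbb ES_\tau$ satisfies
$$s_\tau\ge(1-a_\tau)_+s_{\tau-1}+b_\tau-N^{-3}.$$
Let $t=\min\{\mathcal R_1,c_3n^{-\beta}L^{-7}\}$ with $c_3$ small. In (6), the term $n^\beta g_\tau^2$ contributes at most $b_\tau/2$ to $a_\tau t$. Minimising what remains over $g_\tau$ gives
$$b_\tau-a_\tau t\ge-CL^{4\alpha}t^2/\tau.$$
The recursion is monotone in $s_{\tau-1}$, so
$$\min(s_\tau,t)\ge\min(s_{\tau-1},t)-CL^{4\alpha}t^2/\tau-N^{-3}.$$
Sum over $\tau$ and use $4\alpha+1\le7$. For $c_3$ small this yields $s_T\ge t/2-N^{-2}$. Finally, $\mathcal R_T\ge s_T/2$. ∎

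### B.4 Proofs of Corollary 1 and Proposition 1

**Corollary 1(a).** The noise makes $\mathcal R_1>0$. By Theorem 1, $\mathcal R_{T_0}$ is at least of order $(\log T_0)^{-7}$ for large $T_0$. For $\tau>T_0$, apply the one-step bound with horizon $\tau$:
$$\mathcal R_\tau\ge(1-a_\tau)\mathcal R_{\tau-1}-\tau^{-3},\qquad a_\tau=O\big((\log\tau/\tau)^\alpha\big).$$
The $a_\tau$ are summable. So for $T_0$ large, $\mathcal R_T\ge\mathcal R_{T_0}/2-T_0^{-2}>0$ for all $T\ge T_0$. ∎

**Corollary 1(b).** We use the minimax lower bound (Fischer and Steinwart, 2020). For any estimator based on $n$ samples, some target in the unit ball gives squared error at least $cn^{-\alpha/(\alpha+1)}$ with probability at least $c$. By concavity of the truncation, $\mathcal R_1\ge cn^{-(d+1)/(2d+1)}$ for that target. In the stated range, $n^{-1/d}L^{-7}\ge cn^{-1/2}$, so Theorem 1 concludes. ∎

**Proposition 1.** Let $S=\sum_ik_{x_{\tau,i}}\otimes k_{x_{\tau,i}}$, so that $\|S\|\le nk_0$. For SGD,
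$$e_\tau=(S+\lambda)^{-1}\Big(\lambda e_{\tau-1}+\sum_i\varepsilon_{\tau,i}k_{x_{\tau,i}}\Big).$$
Since $\lambda^2(S+\lambda)^{-2}\preceq I-S/(\lambda+nk_0)$,
$$\mathbb E\|e_\tau\|_{\mathcal H}^2\le\mathbb E\|e_{\tau-1}\|_{\mathcal H}^2-\frac{n\,\mathbb ER_{\tau-1}}{B(\lambda+nk_0)}+\frac{\bar\sigma^2nk_0}{\lambda^2}.$$
Sum over $\tau$ and substitute $\lambda=n\sqrt T$. ∎

## C Missing proofs of Section 5 - The optimal rate

### C.1 Reminders

Now $n=1$ and $M=\tau$. Write $A_\tau(x)=1/(\lambda_\tau+\kappa_\tau(x,x))$. The functions $\kappa_\tau(\cdot,x_\tau)$ are mutually orthogonal in $\mathcal H$, and
$$\kappa_{\tau+1}(x,x')=\kappa_\tau(x,x')-\frac{\kappa_\tau(x,x_\tau)\kappa_\tau(x_\tau,x')}{\kappa_\tau(x_\tau,x_\tau)}.\tag{7}$$
For a function $v$ determined by the past, averaging over the new input gives
$$\mathbb E_x\|v-A_\tau(x)v(x)\kappa_\tau(\cdot,x)\|^2=\|v\|^2-2\int A_\tau vK_\tau v+\int A_\tau^2v^2Q_\tau.\tag{8}$$
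Let $\eta=1/\lambda_\tau<\infty$. On $G_\tau$ we have $0\le\eta-A_\tau\le\eta^2\bar\kappa_\tau$. By (3) and $2ab\le a^2+b^2$,
$$-2\int A_\tau vK_\tau v\le-\eta\langle v,K_\tau v\rangle+\eta^3\bar\kappa_\tau^2r_\tau\|v\|^2.\tag{9}$$

### C.2 The lower bound

Let $\psi\in\mathcal H$ be determined by $x_1,\dots,x_t$. We propagate it through the noiseless dynamics:
$$\psi_t=\psi,\qquad\psi_s=\psi_{s-1}-A_s(x_s)\psi_{s-1}(x_s)\kappa_s(\cdot,x_s).$$
Write $[v]_s^2=\|v\|^2+(s+1)^{-\alpha}\|v\|_{\mathcal H}^2$.

**Lemma 5 (Errors survive).** *If $\gamma:=L^{1+6\beta}\sum_{s=t+1}^Tg_s^2/s$ is below a small constant, then*
$$\mathbb E\big[1_{G_T}|\langle\psi,\psi_T-\psi\rangle|\big]\le C\sqrt\gamma\;\mathbb E[\psi]_t^2.$$

*Proof.* **A weighted inequality.** On $G_s$, every $v\in\mathcal H$ satisfies
$$\int A_s^2v^2\le Cg_s^2s^{2\beta}L^{4\beta}[v]_{s-1}^2.\tag{10}$$
If $\lambda_s\ge s^{-\beta}$, this follows from $A_s\le1/\lambda_s\le2g_ss^\beta$. Otherwise $g_s\ge1/2$. In that case take $\delta_1=(sL^2)^{-\beta}$ and $w(z)=z^{-2}1\{z\le\delta_1\}$. Lemma 2 gives $A_s^2\le C(\delta_1^{-2}+W)$. Now (G2) gives (10), because $s\omega\le C\delta_1^{-2}L^{-2}$ and $L^{-2}r_s\le Cs^{-\alpha}$.

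**Stability.** Let $m_t=\mathbb E[\psi]_t^2$, and $m_s=\mathbb E\,1_{G_s}[\psi_s]_s^2$ for $s>t$. On $G_s$, each of the last two terms of (8) is at most $CL^{1+6\beta}(g_s^2/s)[v]_{s-1}^2$:

- For the last term, use (5) and (10).
- For the middle term when $\lambda_s\ge s^{-\beta}$, use (9).
- For the middle term otherwise, use (3), (10) and $g_s\le2g_s^2$.

The increments $\psi_s-\psi_{s-1}$ are orthogonal in $\mathcal H$. By (5) and (10),
$$\mathbb E\,1_{G_s}\|\psi_s-\psi_{s-1}\|_{\mathcal H}^2\le Cg_s^2s^\beta L^{5\beta}m_{s-1}.$$
Summing both estimates gives $m_s\le2m_t+C\gamma\max_{t\le j<s}m_j$. Hence $m_s\le4m_t$ for all $s$.

**Testing against $\psi$.** Let $u_s=K_s\psi$ and $q_s=\langle\psi,u_s\rangle$. By (7), $q_s-q_{s+1}=u_s(x_s)^2/\kappa_s(x_s,x_s)$. Split the times into blocks $[a,2a)$ with $a=2^j(t+1)$. In each block, $p_s=\mathbb E\,1_{G_a}q_s$ satisfies
$$p_s-p_{s+1}\ge\frac{\mathbb E\,1_{G_a}\|u_s\|^2}{\bar\kappa_a}\ge\frac{p_s^2}{\bar\kappa_am_t}.$$
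The first inequality shows that $\mathbb E\,1_{G_s}\|u_s\|^2$ sums over the block to at most $\bar\kappa_ap_a$. The second shows that $p_{2a}\le\bar\kappa_am_t/a$, which bounds the starting value of the next block. In the first block, $p_a\le r_am_t$ by (3).

In the sum below, the first block therefore contributes at most $CL^{1+2\beta}m_t$, and each of the $O(L)$ others at most $CL^{2\beta}m_t$. Thus
$$\sum_ss^{1+2\beta}\,\mathbb E\,1_{G_s}\|u_s\|^2\le CL^{1+2\beta}m_t.$$
Finally, $\langle\psi,\psi_T-\psi\rangle=-\sum_sA_s(x_s)\psi_{s-1}(x_s)u_s(x_s)$. Cauchy–Schwarz, (10) and the last display give the lemma. ∎

**Wrap-up.** Let $\psi^0=f^\star$, and $\psi^t=\kappa_t(\cdot,x_t)$ for $t\ge1$, each propagated from time $t$. By linearity,
$$R_T\ge\|\psi^0_T\|^2+\sigma^2\sum_{t\ge1}A_t(x_t)^2\|\psi^t_T\|^2.$$
We also use the elementary bound
$$\min(\|\psi_T\|^2,\|\psi\|^2)\ge\|\psi\|^2-2|\langle\psi,\psi_T-\psi\rangle|.\tag{11}$$
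Fix a small constant $\gamma_0$, and put $\epsilon=\gamma_0L^{-1-6\beta}$.

*Case 1: $\sum_{s=1}^Tg_s^2/s\le\epsilon$.* Lemma 5 and (11), applied to $\psi^0$, give $\mathcal R_T\ge c$.

*Case 2: the sum exceeds $\epsilon$.* Let $t_0$ be the largest index with $\sum_{s\ge t_0}g_s^2/s>\epsilon$. Lemma 5 applies to $\psi^t$ for every $t\ge t_0$.

By (4), $\mathbb E\|\psi^t\|^2\ge ct^{-1-2\beta}$. For $t\ge2$, $\|\psi^t\|_{\mathcal H}^2\le\min_{s<t}\|k_{x_t}-k_{x_s}\|_{\mathcal H}^2\le C\min_{s<t}|x_t-x_s|$. So $\mathbb E\|\psi^t\|_{\mathcal H}^2\le Ct^{-\beta}$ for all $t\ge1$, and $\mathbb E[\psi^t]_t^2\le C\,\mathbb E\|\psi^t\|^2$. For $\gamma_0$ and $c_*$ small, (11) gives
$$\mathbb E\,1_{G_T}\min(\|\psi^t_T\|^2,\|\psi^t\|^2)\ge ct^{-1-2\beta}.$$
Set $\hat g_t=g_t$ for $t>t_0$, and choose $\hat g_{t_0}\le g_{t_0}$ so that $\sum_{t\ge t_0}\hat g_t^2/t=\epsilon$. Put $w_t=c\,\hat g_t^2t^{2\beta}L^{-2\beta}$ with $c$ small. On $G_T$, (5) gives both $w_t\le\sigma^2A_t(x_t)^2$ and $\sum_{t\ge t_0}w_t\|\psi^t\|^2\le1$. Consequently
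$$\mathcal R_T\ge\sum_{t\ge t_0}w_t\,\mathbb E\,1_{G_T}\min(\|\psi^t_T\|^2,\|\psi^t\|^2)\ge cL^{-2\beta}\epsilon\ge cL^{-1-8\beta}.\qquad∎$$

### C.3 The upper bound

**Lemma 6 (Smooth errors remain visible).** *On $G_\tau$, every $v\in\mathcal H$ satisfies*
$$\langle v,K_\tau v\rangle\ge c\tau^{-\alpha}\big(\|v\|^2-r_\tau\|v\|_{\mathcal H}^2\big).$$

*Proof.* We may assume $r_\tau\|v\|_{\mathcal H}^2\le\|v\|^2$. Let $h=c\tau^{-\beta}$ and $w(t)=1\{t\le3h\}$, with $c$ so small that $\tau\omega\le1/8$.

Mollify, at scale $h$, the indicator of the $2h$-neighbourhood of the stored inputs. This gives a function $0\le\chi\le\min(1,W)$ which equals one at these inputs and has $j$-th derivatives $O(h^{-j})$. Then $u=(1-\chi)v$ lies in $\mathcal H_\tau$, and (G2) gives $\langle v,u\rangle\ge\|v\|^2/2$.

The Leibniz rule, with interpolation between integer Sobolev orders, gives
$$\|u\|_{\mathcal H}^2\le C\big(\|v\|_{\mathcal H}^2+h^{-d-1}\|v\|^2\big)\le C\tau^\alpha\|v\|^2.$$
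We conclude from $\langle v,u\rangle^2=\langle K_\tau v,u\rangle_{\mathcal H}^2\le\langle v,K_\tau v\rangle\|u\|_{\mathcal H}^2$. ∎

**The schedule.** Let $g=C_2(\log L)/L$, $J=\lfloor\frac12\log_2T\rfloor$ and $M_j=\lceil T/2^j\rceil$. Make no update up to time $M_J$. On each block $(m,m']=(M_j,M_{j-1}]$, use $\lambda_\tau=1/\eta$ with $\eta=gm^\beta$.

Let $\rho_\tau=\mathbb E\,1_{G_\tau}\|e_\tau\|^2$. We argue by induction, assuming $\rho_s\le\|f^\star\|^2+1$ at all earlier times.

**Regularity.** The increments of $f_s$ are orthogonal in $\mathcal H$. By (5) and the induction hypothesis, $\mathbb E\,1_{G_s}\|f_s-f_{s-1}\|_{\mathcal H}^2\le Cg^2L^\beta s^\beta$. So for $\tau\in(m,m']$ and $T$ large,
$$r_\tau\,\mathbb E\,1_{G_\tau}\|e_{\tau-1}\|_{\mathcal H}^2+\mathbb E\,1_{G_\tau}\|e_{\tau-1}-e_m\|^2\le Cg^2L^{1+2\beta}.\tag{12}$$
The bound on the second term uses $e_{\tau-1}-e_m\in\mathcal H_{m+1}$ and (G1).

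**One step.** The noise adds at most $\eta^2\bar\sigma^2\int Q_\tau$ to (8). Bound the middle term of (8) by (9) and Lemma 6. In the last term, use $e_{\tau-1}^2\le2e_m^2+2(e_{\tau-1}-e_m)^2$, and bound $Q_\tau$ by (5) on the second part. With (12) and $gL\ge1$, we obtain
$$\rho_\tau\le\Big(1-\frac{cg}m\Big)\rho_{\tau-1}+\frac{Cg^4L^{2+4\beta}}m+\eta^2\,\mathbb E\,1_{G_{m+1}}\!\int(\bar\sigma^2+2e_m^2)Q_\tau.$$

**One block.** On $G_{m+1}$, (7) gives
$$Q_\tau(x)\le\bar\kappa_{m+1}\,\mathbb E[\kappa_\tau(x,x)-\kappa_{\tau+1}(x,x)\mid\text{past}].$$
The last terms therefore telescope over the block, to at most $C\eta^2\bar\kappa_{m+1}^2\le Cg^2L^{2\beta}$.

A full block thus multiplies $\rho$ by at most $e^{-cg}$, and a full or partial block adds at most $Cg^4L^{2+4\beta}$. Once $j$ blocks are complete,
$$\rho_\tau\le e^{-cgj}\|f^\star\|^2+Cg^3L^{2+4\beta}.$$
The last term is of order $L^{-1+4\beta}(\log L)^3$. It tends to zero for $d\ge5$, which closes the induction. For $C_2$ large, $e^{-cgJ}\le1/L$. Since $\mathcal R_T\le\rho_T+\mathbb P(G_T^c)$, Theorem 2 follows. ∎

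## D Missing proofs of Section 6 - Curricula

### D.1 Proof of Theorem 3

**The curriculum.** Let $\rho>0$ be small. Take a maximal $4\rho$-separated set that is symmetric under $x\mapsto-x$, and move one point of each antipodal pair by $\rho$. This gives $J\le C\rho^{-d}$ centres $z_j$ which are $5\rho$-dense, and such that the points $\pm z_j$ are $\rho$-separated.

Put $p=\lceil\rho^{-8d-4}\rceil$ and $\delta=p^{-C_3}$, where $C_3$ is a large constant. We write $O^*(t)$ for a quantity bounded by $p^Ct$, with $C$ independent of $C_3$. We take $\rho=T^{-c}$, with $c$ so small that $T\delta^{2d}\ge\sqrt T$.

On a geodesic through each $z_j$, mark the points at signed distance $i\delta$, for $|i|\le p$. With probability at least $1-J(2p+1)e^{-c\sqrt T}$, each mark has a sample input $x_{j,i}$ within distance $\delta^2$. We work on this event.

For each $j$ in turn, present these samples in the order $i=0,1,\dots,p,-1,\dots,-p$. Use the ridge $\lambda=2a\delta(\sqrt p-1)$, where $a=-F'(0)>0$. Present all other samples afterwards, with no update.

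**Edges.** For an edge $e=(x_{j,i},x_{j,i+1})$, define
$$\Delta_ef=f(x_{j,i+1})-f(x_{j,i}),\qquad\xi_e=(k_{x_{j,i+1}}-k_{x_{j,i}})/\delta.$$
The kernel is Lipschitz, and $t\mapsto F(|t|)+a|t|$ has a bounded second derivative. At angles in $[t,\pi-t]$, the second derivatives of $k$ are $O(1/t)$. These facts give three estimates.

- **(E1)** $|\xi_e|\le C$, and $\Delta_{e'}\xi_e=2a\,1\{e=e'\}+O^*(\delta)$.
- **(E2)** If $e$ is on arc $j$ and $x$ is at distance at least $\sqrt\delta$ from $\pm z_j$, then $\xi_e(x)=D_j(x)+O^*(\sqrt\delta)$. Here $D_j(x)=O(1)$ is the derivative of $k(x,\cdot)$ along the arc at $z_j$.
- **(E3)** On arc $j$, $\xi_e(x_{j,0})=-a+O^*(\delta)$ for the edges with $i\ge0$, and $\xi_e(x_{j,0})=a+O^*(\delta)$ for the others.

**Interpolation.** At any stage, a function in the span of the stored $k_x$ has the form
$$f=\sum_jc_jk_{x_{j,0}}+\sum_eb_e\xi_e,$$
where the sums run over stored centres and edges. Suppose its stored values are bounded by $V$.

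The values at the centres and the differences $\Delta_ef$ determine $(c,b)$ through a linear system. By (E1), this system is an $O^*(\delta)$ perturbation of a block triangular one. The diagonal blocks are $2aI$ and the Gram matrix of the centres, which is at least $c\rho I$ by Lemma 2. For $C_3$ large, it follows that
$$c_j,b_e=O^*(V),\qquad b_e=\frac{\Delta_ef}{2a}+O^*(\delta V),\qquad\Delta_{e'}f=O^*(\delta V)\ \text{ for an unstored edge }e'.\tag{13}$$

**Stored predictions.** By (1), the value stored at a new input $x$ is $(1-\gamma)f_{\tau-1}(x)+\gamma y$, where $\gamma=\kappa_\tau(x,x)/(\kappa_\tau(x,x)+\lambda)$.

At a centre, Lemma 2 gives $\gamma=1-O^*(\delta)$, and (13) gives $f_{\tau-1}(x)=O^*(V)$.

Any other input completes an edge $e'$. Then $\kappa_\tau(x,x)$ is the squared distance in $\mathcal H$ from $\delta\xi_{e'}$ to the stored span. By (E1), $\|\delta\xi_{e'}\|_{\mathcal H}^2=2a\delta+O^*(\delta^2)$. The projection $f$ of $\delta\xi_{e'}$ has stored values $O(\delta)$, so (13) gives $\|f\|_{\mathcal H}^2=\Delta_{e'}f=O^*(\delta^2)$. Hence $\gamma=p^{-1/2}+O^*(\delta)$. Also by (13), $f_{\tau-1}(x)$ is within $O^*(\delta V)$ of the value at the other end of $e'$.

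Let $Y$ be the largest absolute label used, so that $\mathbb EY^2=O^*(1)$. By induction, the stored values $v_{j,i}$ are bounded by $2Y$. They lie within $O^*(\delta Y)$ of the moving averages with weight $p^{-1/2}$ that start from the label at each centre.

At either end of an arc, such an average has weights that sum to one and are at most $p^{-1/2}$. Its variance is thus at most $\bar\sigma^2p^{-1/2}$. Since $|f^\star(x)-f^\star(x')|^2\le C|x-x'|$, the quantity $\zeta=\max_{j,\pm}|v_{j,\pm p}-f^\star(x_{j,0})|$ satisfies
$$\mathbb E\zeta^2\le CJp^{-1/2}+O^*(\delta).$$

**The final model.** Write $f_T=P+\sum_jE_j$, where $P=\sum_jc_jk_{x_{j,0}}$ and $E_j$ collects the edges of arc $j$. The sums telescope by (13). With (E2), at distance at least $\sqrt\delta$ from $\pm z_j$,
$$E_j(x)=D_j(x)\frac{v_{j,p}-v_{j,-p}}{2a}+O^*(\sqrt\delta Y)=O(\zeta)+O^*(\sqrt\delta Y).$$
With (E3),
$$E_j(x_{j,0})=v_{j,0}-\tfrac12(v_{j,p}+v_{j,-p})+O^*(\delta Y).$$
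Since $f_T(x_{j,0})=v_{j,0}$, the noisy central value cancels:
$$P(x_{j,0})=f^\star(x_{j,0})+O(J\zeta)+O^*(\sqrt\delta Y).$$
Let $P^\star$ be the minimum-norm interpolant of $f^\star$ at the centres. The function $f^\star-P^\star$ has $\mathcal H$-norm at most one and vanishes there, so $|f^\star-P^\star|\le C\sqrt\rho$. The bound on the Gram matrix gives
$$\|P-P^\star\|_{\mathcal H}^2\le C\rho^{-1}J^3\zeta^2+O^*(\delta Y^2).$$
The excluded neighbourhoods have measure $O^*(\sqrt\delta)$, and $f_T=O^*(Y)$ on them. Therefore, for $C_3$ large,
$$R_T\le C\rho+C\rho^{-1}J^4p^{-1/2}+O^*(\sqrt\delta)\le C\rho.\qquad∎$$

### D.2 Proof of Theorem 4

For this kernel, $f_\tau$ interpolates $(0,0)$ and the stored values linearly, and is constant after the largest stored input. The function $\kappa_\tau(\cdot,x_\tau)$ is supported on the gap between stored inputs that contains $x_\tau$. Put $\ell_\tau=1+\sum_{s\le\tau}1/s$.

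**(a)** Fix $z$. Call $\tau$ an *ancestor* of $z$ if $x_\tau$ falls in the gap that contains $z$ at time $\tau$. By induction, the model on that gap depends only on the inputs and the labels of the ancestors.

An ancestor $x_\tau$ is the nearest of the first $\tau$ inputs on one side of $z$, which has probability at most $2/\tau$. So the number $D(z)$ of ancestors is at most $4\ell_T$ with probability at least $1/2$.

Take noise $\mathcal N(0,\sigma^2)$ and the two targets $\pm\epsilon x$, with $\epsilon^2=\sigma^2/(16\ell_T)$. When $D(z)\le4\ell_T$, the two laws of the ancestors' labels have Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$ by Pinsker's inequality. The two conditional risks therefore sum to at least
$$\epsilon^2\int_0^1z^2\,1\{D(z)\le4\ell_T\}\,dz.$$
This quantity is at most one and has mean at least $\epsilon^2/6$. Hence one of the targets has $\mathcal R_T\ge\epsilon^2/12$.

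**(b)** Choose $\lambda_\tau$ so that $\kappa_\tau(x_\tau,x_\tau)A_\tau=\gamma_\tau:=2/\ell_\tau$. Run a reflected Brownian motion on $[0,1]$ from $z$, and mark each $\tau$ independently with probability $\gamma_\tau$. Let $I$ be the last marked $\tau$ such that $x_\tau$ is hit before $0,x_1,\dots,x_{\tau-1}$. If there is none, let $I=0$, with $x_0=y_0=0$.

This hitting event has probability $\kappa_\tau(z,x_\tau)/\kappa_\tau(x_\tau,x_\tau)$. By the strong Markov property, $\mathbb E[y_I\mid\text{samples}]$ satisfies the recursion (1) as $T$ grows. It therefore equals $f_T(z)$.

Define $I'$ like $I$, but ignoring the point $0$. It exists because $\gamma_1=1$, and $I\in\{I',0\}$. Let $U_\tau$ be the length of the range of the motion when it hits $x_\tau$. In both cases, $|x_I-z|\le U_{I'}=\min_{s\le I'}U_s$.

Given the path, the $U_\tau$ are independent and uniform. Their record indicators are thus independent, with probabilities $1/\tau$. Since $1-\gamma_\tau/\tau\le(\ell_{\tau-1}/\ell_\tau)^2$,
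$$\mathbb P(I'\le t)\le(\ell_t/\ell_T)^2,\qquad\mathbb P(I'=t)\le(\gamma_t/t)(\ell_t/\ell_T)^2.$$
The weight of $y_\tau$ in $f_T(z)$ is at most $\gamma_\tau$. So the expected variance is at most $\bar\sigma^2\,\mathbb E\gamma_{I'}\le4\bar\sigma^2/\ell_T$. The expected squared bias is at most
$$\mathbb E|x_I-z|\le(\ell_t/\ell_T)^2+1/(t+1)$$
for any $t$. Take $t=\lceil\ell_T\rceil$.

**(c)** Write the sorted inputs as $0=x_0<x_1<\dots<x_T$. Put
$$\Delta_i=x_i-x_{i-1},\qquad s_i=\Delta_i/\lambda,\qquad D_i=f^\star(x_i)-f^\star(x_{i-1}).$$
Here $\kappa_i(x_i,x_i)=\Delta_i$. The stored errors $d_i=f_T(x_i)-f^\star(x_i)$ therefore obey
$$(1+s_i)d_i=d_{i-1}-D_i+s_i\varepsilon_i,\qquad d_0=0.$$
Let $E_i=\mathbb E[d_i^2\mid\text{inputs}]$. Young's inequality gives
$$(1+s_i)E_i\le E_{i-1}+w_i,\qquad w_i=D_i^2/s_i+\bar\sigma^2s_i^2.$$
Since $\sum_iD_i^2/\Delta_i\le1$, we have $\sum_iw_i\le\lambda+\bar\sigma^2\lambda^{-2}\sum_i\Delta_i^2$.

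Except with probability $(T+1)(1-\lambda)^T$, all the spacings, including $1-x_T$, are at most $\lambda$. Telescoping the recursion gives $E_T+\sum_is_iE_i\le\sum_iw_i$. Dividing it by $1+s_i\le2$ before telescoping gives $\sum_is_iE_{i-1}\le2\sum_iw_i$.

The linear interpolant of $f^\star$ has squared error at most $\lambda^2$. Hence
$$R_T\le2\lambda^2+\sum_i\Delta_i(E_{i-1}+E_i)+2(1-x_T)E_T\le C\lambda^2+\frac C\lambda\sum_i\Delta_i^2.$$
Finally, $\mathbb E\sum_i\Delta_i^2\le2/T$, and $\lambda=T^{-1/3}$ gives the claim. ∎
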